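\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Adj}{Adj}
\DeclareMathOperator{\opt}{opt}

\begin{document}

\title{The Least Degree of Polynomial Ergodicity Certificates for Uncertain Stochastic Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Briat and Khammash showed that the robust or structural ergodicity of an open irreducible unimolecular network with $d$ species is certified by a linear Foster--Lyapunov function whose coefficients are polynomials of degree at most $d-1$ in the rates. We determine how far this degree can be lowered. When the rates of such a network vary independently over all positive values, the least degree is exactly $\kappa-1$, where $\kappa$ is a combinatorial invariant of the network that we call its elimination number. Every degree from $0$ to $d-1$ occurs, and the least degree is NP-hard to approximate within a factor $2^{(\log d)^{1-\eta}}$ for any fixed $\eta\in(0,1)$. For bimolecular networks that pass the linear test at all positive rates, $\kappa-1$ is still an upper bound. It is exact for subtraction-free certificates, but not for arbitrary ones. Finally, if two reactions may share an uncertain rate, no bound in terms of $d$ holds for bimolecular networks: for an explicit network with four species and a small known rate $\varepsilon$, the least degree is asymptotic to $\pi^{-2}\ln^2(1/\varepsilon)$.\\

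\noindent Keywords. \emph{Stochastic reaction networks; Structural ergodicity; Parameter-dependent Lyapunov functions; Degree lower bounds; Hardness of approximation}
\end{abstract}

\section{Introduction}

Ergodicity is the basic stability property of a stochastic reaction network, and it is one of the hypotheses under which antithetic integral control is known to work \cite{BGK}. For known rates, it can be established by finding a linear Foster--Lyapunov function $v^Tx$, which is a linear program \cite{GBK}. For uncertain rates $\rho$, the vector $v$ may have to depend on $\rho$. Briat and Khammash \cite{BK17,BK20} proved that, for a unimolecular network with $d$ species, this dependence can always be taken polynomial of degree at most $d-1$. Their result covers both bounded rates (robust ergodicity) and arbitrary positive rates (structural ergodicity), and the same degree appears in their robust test for bimolecular networks. The degree matters because it fixes the size of the polynomial optimization problem to be solved.

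The bound $d-1$ comes from the adjugate formula and ignores the structure of the network. General existence theorems for polynomial solutions of parameter-dependent inequalities \cite{Bliman} need a compact parameter set and give no degree. Recent results on first-order networks \cite{Xu,WKJ} concern ergodicity itself. To our knowledge, the least degree is understood only for independent rates in compact intervals, where a standard argument \cite{BGGN,BN,KMS} shows that it is zero.

The objective of this paper is to find the least degree in the structural case, and to show what happens to the bound when the rates are no longer independent.

The structural results rest on an elimination procedure. A species can be removed if one of its reactions strictly decreases a nonnegative linear function that no reaction of the remaining species increases. Let $\kappa_j$ be the least number of removals, including the last one, needed to remove species $j$, and let $\kappa=\max_j\kappa_j$. Our main result, Theorem~\ref{th:uni}, states that the least degree for a structurally ergodic unimolecular network with independent rates is exactly $\kappa-1$. The lower bound holds for all polynomials, whatever the signs of their coefficients. When every species has an inflow, $\kappa_j$ is also the least number of species whose first-order rates must be known in order to bound the stationary mean of species $j$. The formula extends to subtraction-free certificates of bimolecular networks (Theorem~\ref{th:bi}), and an example shows that sums of squares can beat it there.

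The formula limits improvements of the bound $d-1$ in two ways. First, the bound is attained for every $d$. Second, unless $\mathrm{P}=\mathrm{NP}$, no degree bound computable from the network in polynomial time is always within a factor $2^{(\log d)^{1-\eta}}$ of the least degree (Theorem~\ref{th:hard}).

The robust results concern a single uncertain rate used by several reactions, a case excluded by the independence assumption of \cite{BK20}. The adjugate bound remains valid for unimolecular networks, and it is again attained. For bimolecular networks, the degree is unbounded already with four species (Theorem~\ref{th:shared}).

Several ingredients are borrowed. Elimination sequences are analogues of the lexicographic ranking functions used for programs and vector addition systems \cite{ADFG,BCK}, and linear functions have been used in a related way to prove boundedness of open deterministic networks \cite{Angeli}. The use of monotone formulas to show that shortest derivations are hard to approximate goes back to \cite{ABMP}, and we rely on the hardness theorem of \cite{DS}. The four-species example encodes the rational approximation of $|t|$, studied by Newman \cite{Newman} and Stahl \cite{Stahl}.

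\medskip
\noindent\textbf{Outline.} Section~\ref{sec:prel} collects the known results that we use. Certificates and the elimination number are defined in Section~\ref{sec:notions}. Section~\ref{sec:robust} treats bounded rates and Section~\ref{sec:structural} treats arbitrary positive rates. Section~\ref{sec:ex} contains examples.

\medskip
\noindent\textbf{Notations.} We write $[d]=\{1,\ldots,d\}$, $e_i$ for the $i$-th unit vector, $\one$ for the all-ones vector and $\|\cdot\|$ for the maximum norm. Inequalities between vectors or matrices are entrywise. The degree of a polynomial vector is the largest total degree of its entries, and $p\succeq p'$ means that all coefficients of $p-p'$ are nonnegative. The dual of a cone $\cC$ is $\cC^*=\{y:v^Ty\ge0\text{ for all }v\in\cC\}$.

\section{Preliminaries}\label{sec:prel}

\subsection{Metzler matrices}

A Metzler matrix is a square matrix $A$ with nonnegative off-diagonal entries. For such a matrix, Hurwitz stability is equivalent to each of the following: $v^TA<0$ for some $v>0$; $Ax<0$ for some $x>0$; $A$ is invertible and $-A^{-1}\ge0$. In that case $\det(-A)>0$; see \cite{BP}. We also use the implication
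\begin{equation}\label{eq:pos}
 v\ge0\ \text{ and }\ v^TA<0\quad\Longrightarrow\quad v>0,
\end{equation}
which holds because $v_j=0$ would give $v^TAe_j\ge0$.

\subsection{Unimolecular and bimolecular networks}

We consider stochastic mass-action networks with species $X_1,\ldots,X_d$ and at most two reactant molecules per reaction. Products are unrestricted. Let $\cR_i$ be the set of first-order reactions with reactant $X_i$, which we call the reactions of species $i$. Put $\cR_U=\bigcup_{i\in U}\cR_i$ and $\cR=\cR_{[d]}$. A reaction $r\in\cR_i$ has a rate $\rho_r$ and a stoichiometric vector $\zeta_r\in\mathbb{Z}^d$ with $\zeta_r+e_i\ge0$. The characteristic matrix $A(\rho)$ is the Metzler matrix with columns
\begin{equation}\label{eq:A}
 A(\rho)e_i=\sum_{r\in\cR_i}\rho_r\zeta_r,\qquad i\in[d].
\end{equation}
The stoichiometric vectors of the second-order reactions form the columns of a matrix $S_b$, and we set
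\[
 \cC=\{v\in\R^d_{\ge0}:\ v^TS_b=0\}.
\]
The network is unimolecular if it has no second-order reaction, in which case $\cC=\R^d_{\ge0}$. Unimolecular networks are regarded as special cases of bimolecular ones.

\begin{define}
A \emph{Lyapunov vector at $\rho$} is a vector $v>0$ with $v^TS_b=0$ and $v^TA(\rho)<0$. The network is \emph{admissible} on a set $\cP$ if it has a Lyapunov vector at every $\rho\in\cP$.
\end{define}

Suppose that the network is open (it has no nonzero nonnegative linear conservation law) and that its state space is irreducible. A Lyapunov vector then implies exponential ergodicity with bounded and converging moments, and the converse holds for unimolecular networks; see \cite{GBK} and \cite[Section 2.4]{BK20}. For open irreducible unimolecular networks, admissibility on a compact box is the robust ergodicity of \cite[Section 5.2]{BK20}, and admissibility on
\[
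 \cP^\infty=\R_{>0}^{\cR}
\]
is the structural ergodicity of \cite[Section 7.2]{BK20}. Our proofs use admissibility only.

\subsection{Two external results}

Let $E_n$ be the infimum of $\max_{|t|\le1}\big||t|-P(t)/Q(t)\big|$ over real polynomials $P,Q$ of degree at most $n$ with $Q>0$ on $[-1,1]$.

\begin{theorem}[\cite{Stahl}]\label{th:stahl}
We have $e^{\pi\sqrt n}E_n\to8$ as $n\to\infty$.
\end{theorem}

Let $\Phi$ be a conjunction of clauses, where each clause is a disjunction of terms and each term is a conjunction of unnegated Boolean variables. Let $\opt(\Phi)$ be the least number of true variables in a satisfying assignment.

\begin{theorem}[\cite{DS}]\label{th:ds}
Fix $\eta\in(0,1)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates $\opt(\Phi)$ within a factor $2^{(\log s)^{1-\eta}}$ on such formulas of size $s$.
\end{theorem}

\section{Notions of certificate and elimination number}\label{sec:notions}

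\subsection{Polynomial certificates}

\begin{define}
A \emph{certificate} on $\cP$ is a polynomial vector $v(\rho)$ that is a Lyapunov vector at every $\rho\in\cP$. Its \emph{margin} is the polynomial vector $q$ given by $q(\rho)^T=-v(\rho)^TA(\rho)$. A certificate on $\cP^\infty$ is \emph{subtraction-free} if $v\succeq0$ and $q\succeq0$.
\end{define}

Subtraction-free certificates of a given degree can be searched for by a finite linear program in their coefficients. In Sections~\ref{sec:shareduni} and~\ref{sec:sharedbi}, each rate is either a known constant or equal to a single uncertain parameter $\theta$, and certificates are polynomials in $\theta$.

\subsection{Elimination sequences}

For $W\subset[d]$, define the polyhedral cone
\[
 \cK(W)=\{v\in\cC:\ v^T\zeta_r\le0\text{ for all }r\in\cR\setminus\cR_W\}.
\]

\begin{define}
A species $i\notin W$ is \emph{removable after $W$} if $v^T\zeta_r<0$ for some $v\in\cK(W)$ and some $r\in\cR_i$. An \emph{elimination sequence} is a sequence $(i_1,\ldots,i_m)$ of distinct species, possibly empty, in which each $i_l$ is removable after $\{i_1,\ldots,i_{l-1}\}$. We denote by $\kappa_j$ the least length of an elimination sequence ending with $j$, with $\kappa_j=\infty$ if there is none. The \emph{elimination number} is $\kappa=\max_j\kappa_j$.
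\end{define}

These notions do not involve the rates, and a finite $\kappa$ is at most $d$. Table~\ref{tab} summarizes the degrees obtained below.

\begin{table}[h]
\centering
\caption{Least degree of a certificate for an admissible network.}\label{tab}
\medskip
{\small
\begin{tabular}{|l||c|c|}
\hline
 & Unimolecular & Bimolecular\\
\hline\hline
Independent rates, compact box & $0$ & $0$\\
\hline
One shared rate, compact interval & at most $d-1$, attained & unbounded for $d=4$\\
\hline
Independent positive rates & exactly $\kappa-1$ & at most $\kappa-1$\\
\hline
Same, subtraction-free certificates & exactly $\kappa-1$ & exactly $\kappa-1$\\
\hline
\end{tabular}}
\end{table}

\section{Robust results}\label{sec:robust}

\subsection{Independent rates}

The next statement is an instance of a known principle for constraint-wise uncertainty \cite{BGGN}; see \cite{BN,KMS} for positive systems. We include it as a point of comparison.

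\begin{proposition}
Let $\cP$ be a product of compact intervals in $\R_{\ge0}$, one for each rate. A bimolecular network is admissible on $\cP$ if and only if it has a constant certificate on $\cP$.
\end{proposition}

\begin{proof}
Assume admissibility, and let $\mathcal{H}$ be the convex hull of the compact convex sets $\{A(\rho)e_i:\rho\in\cP\}$, $i\in[d]$. Different columns depend on different rates, so every point of $\mathcal{H}$ is of the form $A(\rho)x$ with $\rho\in\cP$, $x\ge0$ and $\one^Tx=1$. A Lyapunov vector at $\rho$ shows that this point is not in $\cC^*$. Strict separation of $\mathcal{H}$ from $\cC^*$ gives a $v\in\cC$ with $v^Ty<0$ for all $y\in\mathcal{H}$, and $v>0$ by \eqref{eq:pos}. The converse is immediate.
\end{proof}

\subsection{Unimolecular networks with a shared rate}\label{sec:shareduni}

If $A(\theta)$ is affine in $\theta$ and Hurwitz stable, the vector $\one^T\Adj(-A(\theta))$ used in \cite{BK20} is still a certificate of degree at most $d-1$. This cannot be improved.

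\begin{proposition}
For every $d\ge2$, some unimolecular network with $d$ species and one shared rate $\theta\in[1,2]$ is admissible and has no certificate of degree less than $d-1$.
\end{proposition}

\begin{proof}
Let $Q(\theta)$ be tridiagonal with $Q_{i,i+1}=\theta$, $Q_{i+1,i}=1$ and $Q(\theta)\one=0$. For $\varepsilon>0$, the matrix $A(\theta)=Q(\theta)-\varepsilon I$ is realized by catalytic and degradation reactions whose rates are constant or equal to $\theta$. It is Hurwitz stable since $A(\theta)\one<0$.

Suppose that certificates of degree at most $d-2$ exist for all $\varepsilon>0$. Normalize their coefficient vectors and take a convergent subsequence as $\varepsilon\to0$. The limit is a nonzero polynomial vector $v$ of degree at most $d-2$ with $v^TQ\le0$ on $[1,2]$. Since $Q\one=0$, we get $v^TQ=0$, and hence $v_i=\theta^{i-1}v_1$ for all $i$. The bound on the degree of $v_d$ forces $v=0$, a contradiction.
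\end{proof}

\subsection{Bimolecular networks with a shared rate}\label{sec:sharedbi}

Consider four species, each with an inflow, and the reactions
\begin{equation}\label{eq:four}
\begin{array}{llll}
 X_1+X_2\longrightarrow X_3,\quad & X_3\xrightarrow{\ \theta\ }X_3+X_2,\quad & X_3\xrightarrow{\ 2\ }X_1,\quad & X_3\xrightarrow{\ \varepsilon\ }X_2,\\[1mm]
 X_1+X_2\longrightarrow X_4, & X_4\xrightarrow{\ 2\ }X_4+X_1, & X_4\xrightarrow{\ \theta\ }X_2, & X_4\xrightarrow{\ \varepsilon\ }X_1,\\[1mm]
 X_1\longrightarrow\emptyset, & X_2\longrightarrow\emptyset.
\end{array}
\end{equation}
The unmarked rates equal $1$, the rate $\varepsilon>0$ is known, and $\theta\in[1,3]$ is uncertain. The network is open and irreducible, since every molecule can be introduced and disposed of individually.

\begin{theorem}\label{th:shared}
For every $\varepsilon>0$, the network \eqref{eq:four} has a certificate on $[1,3]$. The least degree $D(\varepsilon)$ of such a certificate satisfies
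\[
 D(\varepsilon)=\pi^{-2}\ln^2(1/\varepsilon)+O\big(\ln(1/\varepsilon)\big),\qquad\varepsilon\to0.
\]
In particular, the network is admissible for $(\theta,\varepsilon)\in[1,3]\times(0,1]$, but no polynomial in $(\theta,\varepsilon)$ is a certificate on this set.
\end{theorem}

\begin{proof}
The condition $v^TS_b=0$ reads $v_3=v_4=v_1+v_2$. With $t=\theta-2\in[-1,1]$, the remaining conditions are
\begin{equation}\label{eq:fourcond}
 v_1>0,\qquad v_2>0,\qquad tv_2<\varepsilon v_1,\qquad -tv_1<\varepsilon v_2.
\end{equation}
Given a certificate of degree $D$, put $F=t(v_1-v_2)/(v_1+v_2)$. Then $|t|-F$ equals $2tv_2/(v_1+v_2)$ for $t\ge0$ and $-2tv_1/(v_1+v_2)$ for $t\le0$. By \eqref{eq:fourcond}, it lies in $[0,2\varepsilon)$. Hence $E_{D+1}\le2\varepsilon$.

Conversely, suppose that $E_n<\varepsilon/2$, and choose $P,Q$ as in the definition of $E_n$ with error at most $\varepsilon/2$. Put
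\[
 v_1=P+(\varepsilon+t)Q,\qquad v_2=P+(\varepsilon-t)Q.
\]
Both $v_1/Q-(|t|+t)$ and $v_2/Q-(|t|-t)$ lie in $[\varepsilon/2,3\varepsilon/2]$, so $v_1,v_2>0$. For $t\ge0$, the last inequality in \eqref{eq:fourcond} is automatic, and
\[
 tv_2/Q\le3\varepsilon t/2<\varepsilon(2t+\varepsilon/2)\le\varepsilon v_1/Q.
\]
The case $t\le0$ is symmetric. Hence $D(\varepsilon)\le n+1$.

By Theorem~\ref{th:stahl}, the two bounds give $\pi\sqrt{D(\varepsilon)}=\ln(1/\varepsilon)+O(1)$. A certificate polynomial in $(\theta,\varepsilon)$ would bound $D(\varepsilon)$ uniformly, so none exists.
\end{proof}

\section{Structural results}\label{sec:structural}

From now on, the rates are independent and range over $\cP^\infty$.

\subsection{Preliminary results}

The first lemma turns an elimination sequence into a polynomial vector.

\begin{lemma}\label{lem:upper}
Let $(i_1,\ldots,i_m)$, $m\ge1$, be an elimination sequence. There exist reactions $r_l\in\cR_{i_l}$ and a polynomial vector $u\succeq0$ of degree at most $m-1$, depending only on the rates of the species in the sequence, such that
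\begin{equation}\label{eq:upper}
 u^TS_b=0\qquad\text{and}\qquad -u^TA(\rho)\succeq\rho_{r_1}\cdots\rho_{r_m}\,e_{i_m}^T.
\end{equation}
\end{lemma}

\begin{proof}
Choose $w_l\in\cK(\{i_1,\ldots,i_{l-1}\})$ and $r_l\in\cR_{i_l}$ with $w_l^T\zeta_{r_l}=-1$. Let $B=\max_{l,r}|w_l^T\zeta_r|$, $\alpha_l=\rho_{r_l}$ and $\sigma_l=B\sum_{r\in\cR_{i_l}}\rho_r$. Define $u=\sum_{l=1}^mM_lw_l$, where
\[
 M_m=\prod_{k<m}\alpha_k,\qquad M_l=\sigma_l\prod_{k<l}\alpha_k\prod_{l<k<m}(\alpha_k+\sigma_k)\quad(l<m).
\]
Only the inequality in \eqref{eq:upper} needs proof. Downward induction on $l<m$ gives
\[
 \sum_{k>l}M_k=\prod_{k\le l}\alpha_k\prod_{l<k<m}(\alpha_k+\sigma_k),\qquad\text{so that}\qquad\alpha_lM_l=\sigma_l\sum_{k>l}M_k.
\]
The $i$-th entry of $-u^TA(\rho)$ is the sum of the terms $-M_k\rho_rw_k^T\zeta_r$ over $k\in[m]$ and $r\in\cR_i$. If $i$ is not in the sequence, all these terms are $\succeq0$. If $i=i_l$, the terms with $k\le l$ are $\succeq0$, and the one with $(k,r)=(l,r_l)$ equals $\alpha_lM_l$. Each term with $k>l$ is $\succeq-B\rho_rM_k$. Therefore
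\[
 -u^TA(\rho)e_{i_l}\succeq\alpha_lM_l-\sigma_l\sum_{k>l}M_k.
\]
The right-hand side is $0$ for $l<m$ and $\alpha_1\cdots\alpha_m$ for $l=m$.
\end{proof}

The next two lemmas describe what happens when the elimination cannot proceed.

\begin{lemma}\label{lem:farkas}
Let $W,N\subset[d]$ be disjoint, and assume that no species of $N$ is removable after $W$. Then there is an $f\in\R^{\cR}_{\ge0}$, zero on $\cR_W$ and positive on $\cR_N$, such that
\begin{equation}\label{eq:flux}
 \sum_{r\in\cR}f_r\,v^T\zeta_r\ge0\qquad\text{for all }v\in\cC.
\end{equation}
\end{lemma}

\begin{proof}
For $r'\in\cR_N$, the assumption says that $\zeta_{r'}\in\cK(W)^*$. By Farkas' lemma, there are $\lambda_r\ge0$ with $\zeta_{r'}+\sum_{r\notin\cR_W}\lambda_r\zeta_r\in\cC^*$. Summing these vectors over $r'\in\cR_N$ gives $f$.
\end{proof}

\begin{lemma}\label{lem:curve}
Assume that $U\subset[d]$ contains no elimination sequence ending with $j$. Then there exist a constant $c>0$ and rates $\rho(\varepsilon)\in\cP^\infty$, $0<\varepsilon\le1$, with the following properties:
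\begin{enumerate}[(a)]
 \item The rates in $\cR_U$ do not depend on $\varepsilon$, and the others tend to $0$ as $\varepsilon\to0$.
 \item Every $v\in\cC$ with $v^TA(\rho(\varepsilon))\le0$ satisfies $-v^TA(\rho(\varepsilon))e_j\le c\varepsilon\|v\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be the set of species of a longest elimination sequence contained in $U$. Prefixes of elimination sequences are elimination sequences, so $j\notin W$. No species of $N=U\setminus W$ is removable after $W$. Take $f$ from Lemma~\ref{lem:farkas} and set
\[
 \rho_r(\varepsilon)=\begin{cases}1,&r\in\cR_W,\\ f_r,&r\in\cR_N,\\ \varepsilon(f_r+\varepsilon),&r\notin\cR_U.\end{cases}
\]
These rates are positive and satisfy (a). For $v$ as in (b), put $q^T=-v^TA(\rho(\varepsilon))\ge0$. Using $j\notin W$, then \eqref{eq:A}, then \eqref{eq:flux}, we obtain
\[
 q_j\le\sum_{i\in N}q_i+\frac1\varepsilon\sum_{i\notin U}q_i
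 =-\sum_{r\in\cR}f_r\,v^T\zeta_r-\varepsilon\sum_{r\notin\cR_U}v^T\zeta_r\le c\varepsilon\|v\|,
\]
where $c$ depends only on the stoichiometric vectors.
\end{proof}

\begin{proposition}\label{prop:exist}
For a bimolecular network, the following statements are equivalent:
\begin{enumerate}[(a)]
 \item The network is admissible on $\cP^\infty$.
 \item Every elimination sequence that cannot be extended contains all the species.
 \item The elimination number $\kappa$ is finite.
\end{enumerate}
In that case, there is a subtraction-free certificate of degree at most $\kappa-1$.
\end{proposition}

\begin{proof}
Suppose that (b) fails for a sequence with species set $W$, and apply Lemma~\ref{lem:farkas} to $N=[d]\setminus W\ne\emptyset$. Let $\rho$ equal $f$ on $\cR_N$ and $1$ on $\cR_W$. Then $\sum_{i\in N}v^TA(\rho)e_i\ge0$ for all $v\in\cC$, so (a) fails. Thus (a) implies (b), and (b) clearly implies (c).

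Assume (c). For each $j$, apply Lemma~\ref{lem:upper} to a shortest sequence ending with $j$, and let $v$ be the sum of the $d$ resulting vectors. Its degree is at most $\kappa-1$, and $v\succeq0$, $v^TS_b=0$. Each entry of $-v^TA(\rho)$ is a nonzero polynomial with nonnegative coefficients, and so is positive on $\cP^\infty$. By \eqref{eq:pos}, $v$ is positive there too. This proves (a) and the last statement.
\end{proof}

\subsection{The least degree for unimolecular networks}

Lemma~\ref{lem:curve} forces an entry of the margin to vanish at one point of a face of the orthant. A nonnegative polynomial can do so without vanishing on the whole face. The next lemma allows us to rule this out for unimolecular networks.

\begin{lemma}\label{lem:compare}
Consider a unimolecular network that is admissible on $\cP^\infty$, and let $G(\rho)=-A(\rho)^{-1}$. If $\rho,\rho'\in\cP^\infty$ and $\lambda^{-1}\rho\le\rho'\le\lambda\rho$ for some $\lambda\ge1$, then $G(\rho')\ge\lambda^{-(2d-1)}G(\rho)$.
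\end{lemma}

\begin{proof}
The polynomial $\det(-A(\rho))$ and the entries of $\Adj(-A(\rho))=\det(-A(\rho))G(\rho)$ are nonnegative on $\cP^\infty$, and hence on its closure. Up to sign, each of them is a minor with some column set $I$. By \eqref{eq:A}, it is therefore a linear combination of monomials $\prod_{i\in I}\rho_{r_i}$ with $r_i\in\cR_i$. The coefficient of such a monomial is the value of the polynomial at the point where these rates equal $1$ and all others equal $0$. All coefficients are thus nonnegative.

It follows that replacing $\rho$ by $\rho'$ multiplies each nonzero entry of the adjugate by at least $\lambda^{-(d-1)}$, and the determinant by at most $\lambda^d$.
\end{proof}

\begin{proposition}\label{prop:support}
Consider a unimolecular network that is admissible on $\cP^\infty$. Let $j\in[d]$, $U\subset[d]$ and $g(\rho)^T=e_j^TG(\rho)$. The following statements are equivalent:
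\begin{enumerate}[(a)]
 \item The set $U$ contains an elimination sequence ending with $j$.
 \item For some choice of positive rates in $\cR_U$, the vector $g(\rho)$ stays bounded as the other rates range over all positive values.
 \item For some certificate, the entry $q_j$ of the margin has a monomial involving only rates in $\cR_U$.
\end{enumerate}
In that case, (b) holds for every choice of positive rates in $\cR_U$.
\end{proposition}

\begin{proof}
Assume (a), and take $u$ from Lemma~\ref{lem:upper}. Multiplying the inequality in \eqref{eq:upper} on the right by $G(\rho)\ge0$ gives $0\le g\le u/(\rho_{r_1}\cdots\rho_{r_m})$. This bound depends only on the rates in $\cR_U$, so (b) holds for every choice of them. Adding $u$ to the subtraction-free certificate of Proposition~\ref{prop:exist} gives a certificate for which $q_j$ contains the monomial $\rho_{r_1}\cdots\rho_{r_m}$. Hence (c) holds.

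Now assume that (a) fails, and take $\rho(\varepsilon)$ from Lemma~\ref{lem:curve}. Since $g\in\cC=\R^d_{\ge0}$ and $g^TA=-e_j^T$, that lemma gives
\[
 \|g(\rho(\varepsilon))\|\ge1/(c\varepsilon).
\]
Let $y\in\R_{>0}^{\cR_U}$ be arbitrary, and let $\rho'(\varepsilon)$ be obtained from $\rho(\varepsilon)$ by replacing the rates in $\cR_U$ with $y$. The ratios $\rho'_r(\varepsilon)/\rho_r(\varepsilon)$ do not depend on $\varepsilon$. By Lemma~\ref{lem:compare}, $\|g(\rho'(\varepsilon))\|\to\infty$, so (b) fails.

Finally, let $v$ be any certificate, with margin $q$. On $\cP^\infty$ we have $v^T=q^TG\ge q_jg^T$, and therefore
\[
 0<q_j(\rho'(\varepsilon))\le\frac{\|v(\rho'(\varepsilon))\|}{\|g(\rho'(\varepsilon))\|}.
\]
The numerator is bounded because $\rho'(\varepsilon)\to(y,0)$. Hence $q_j(y,0)=0$. Since $y>0$ was arbitrary, $q_j(\cdot,0)$ is the zero polynomial, and (c) fails.
\end{proof}

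We can now state the main result.

\begin{theorem}\label{th:uni}
For a unimolecular network that is admissible on $\cP^\infty$, the least degree of a certificate on $\cP^\infty$ is exactly $\kappa-1$. It is attained by a subtraction-free certificate.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:exist} gives the upper bound. Consider a certificate of degree $D$ and a species $j$. The polynomial $q_j$ is nonzero and has degree at most $D+1$. Pick one of its monomials, and let $U$ be the set of reactants of the reactions whose rates occur in it. Then $|U|\le D+1$. By Proposition~\ref{prop:support}, $U$ contains an elimination sequence ending with $j$, so $\kappa_j\le D+1$.
\end{proof}

\begin{remark}
If the vector $b_0$ of inflow rates is positive, the stationary mean of $X_j$ is $g(\rho)^Tb_0$, which is bounded exactly when $g(\rho)$ is. By Proposition~\ref{prop:support}, $\kappa_j$ is then the least number of species whose first-order rates must be measured to obtain any finite bound on this mean.
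\end{remark}

\subsection{The least subtraction-free degree for bimolecular networks}

The adjugate does not in general respect the constraint $v^TS_b=0$. Proposition~\ref{prop:exist} shows that degree $d-1$ nevertheless suffices, and we have the following exact statement.

\begin{theorem}\label{th:bi}
For a bimolecular network that is admissible on $\cP^\infty$, the least degree of a subtraction-free certificate is exactly $\kappa-1$.
\end{theorem}

\begin{proof}
Only the lower bound remains. Given a subtraction-free certificate of degree $D$ and a species $j$, define $U$ from a monomial of $q_j$ as in the previous proof, so that $|U|\le D+1$. Suppose that $\kappa_j>D+1$. Then Lemma~\ref{lem:curve} applies and gives $q_j(\rho(\varepsilon))\le c\varepsilon\|v(\rho(\varepsilon))\|\to0$. On the other hand, $q_j\succeq0$, so $q_j(\rho(\varepsilon))$ is at least the contribution of the chosen monomial. This contribution is positive and independent of $\varepsilon$, a contradiction.
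\end{proof}

Section~\ref{sec:sos} shows that the restriction to subtraction-free certificates cannot be dropped.

\subsection{Hardness of approximating the least degree}

Removability can be tested by a linear program. By Proposition~\ref{prop:exist}(b), removing species greedily therefore decides admissibility in polynomial time. The least degree is much harder to obtain.

\begin{theorem}\label{th:hard}
Fix $\eta\in(0,1)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates the least degree of a certificate on $\cP^\infty$ within a factor $2^{(\log d)^{1-\eta}}$. This holds even for open, irreducible, structurally ergodic unimolecular networks consisting of inflows, degradations, conversions $X_i\to X_k$, and catalytic reactions $X_i\to X_i+Z$ producing a single species $Z$.
\end{theorem}

\begin{proof}
Let $\Phi$ be a formula as in Theorem~\ref{th:ds}, with $n$ variables and $p\ge1$ clauses. We may assume that all clauses and terms are nonempty, so $\omega=\opt(\Phi)\in[n]$. Terms in different clauses are regarded as distinct. Put $L=2p$.

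\smallskip
\emph{Construction.} Call two species \emph{neighbors} if they are joined by conversions in both directions. A \emph{tunnel} between two species, its endpoints, is a path of neighbors joining them through $nL$ new interior species. A \emph{module} consists of the following:
\begin{itemize}
 \item For each variable $x$, a chain $V_{x,1}\rightleftarrows\cdots\rightleftarrows V_{x,L}$ and the degradation $V_{x,1}\to\emptyset$. We write $V_x=V_{x,L}$.
 \item For each clause $c$, a species $O_c$.
 \item For each term $t$ of each clause $c$, two species $F_t,H_t$ and the conversions $O_c\rightleftarrows F_t\to H_t$.
 \item For each variable $x$ of each term $t$, a tunnel between $H_t$ and $V_x$ and a tunnel between $V_x$ and $F_t$.
\end{itemize}
Let $T$ be the number of species in a module. The network consists of $T$ disjoint modules, one further species $Z$ with $Z\to\emptyset$, the reactions $O_c\to O_c+Z$ for every clause of every module, and an inflow for each species. It has $d=T^2+1$ species and is built in polynomial time. Every species of a module has a conversion path to a degrading species of that module. Together with the inflows, this makes the network open and irreducible.

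\smallskip
\emph{Upper bound.} For any $W$, the indicator vector of the module species outside $W$ belongs to $\cK(W)$. Hence a module species outside $W$ is removable if it degrades or converts into a species of $W$. Each module can therefore be eliminated on its own, and $\kappa_i\le T$ for every species $i\ne Z$.

Fix a satisfying assignment with $\omega$ true variables. In each module, first remove the chains of the true variables. Next, for each clause $c$, choose a satisfied term $t$. Let $W$ be the set removed so far, and let $B_t$ consist of $H_t$ and the interiors of its tunnels. Every reaction of a species in $B_t$ leads into $B_t\cup W$. So the indicator vector of the module species outside $B_t\cup W$ belongs to $\cK(W)$, and it strictly decreases along $F_t\to H_t$. We can thus remove $F_t$, and then $O_c$.

Once this is done in all modules, the vector $e_Z$ shows that $Z$ is removable. Consequently
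\begin{equation}\label{eq:hardup}
 \kappa_Z-1\le T(L\omega+2p)\le2TL\omega.
\end{equation}
In particular $\kappa<\infty$, and the network is structurally ergodic by Proposition~\ref{prop:exist}.

\smallskip
\emph{Lower bound.} We use the following observation.
\begin{quote}
$(*)$ If a conversion $r$ lies on a directed cycle of conversions that avoids $W$, then $v^T\zeta_r=0$ for every $v\in\cK(W)$.
\end{quote}
Indeed, the increments around the cycle are nonpositive and sum to zero. Moreover, a catalytic reaction never has a negative increment. Hence a module species other than $V_{x,1}$ and $F_t$ can be removed only after one of its neighbors.

Consider an elimination sequence ending with $Z$. Its last step needs a vector with $v_Z>0$, so every $O_c$ of every module occurs earlier. Suppose that some module contributes fewer than $L\omega$ species to the sequence. Since $L\omega\le nL$, none of its tunnels has its whole interior removed.

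Starting from a removed interior species of a tunnel and repeatedly passing to an earlier neighbor, we move in one direction along the tunnel until we reach an endpoint. This gives two facts about the tunnels of this module:
\begin{enumerate}[(i)]
 \item No interior species is removed while both endpoints are still present.
 \item No endpoint is removed after its neighbor in the tunnel, since the whole interior would then have been removed.
\end{enumerate}
By (ii), no $H_t$ is ever removed. Also by (ii), a removed species $V_x$ is preceded by $V_{x,L-1}$, and hence by its whole chain. Declare $x$ true if $V_x$ occurs in the sequence. Fewer than $\omega$ variables are then true.

Let $c$ be a clause. The species $O_c$ is preceded by a neighbor $F_t$, where $t$ is a term of $c$. Let $W$ be the set of species preceding $F_t$. It contains neither $O_c$ nor, by (ii), any other neighbor of $F_t$. By $(*)$, the reaction used to remove $F_t$ must be $F_t\to H_t$.

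If some variable $x$ of $t$ were false, then $F_t,H_t,V_x\notin W$. By (i), the two tunnels attached to the pair $(t,x)$ would avoid $W$. Together with $F_t\to H_t$ they would form a directed cycle avoiding $W$, contradicting $(*)$. So $t$ is satisfied.

We have satisfied $\Phi$ with fewer than $\omega$ true variables, which is impossible. Every module therefore contributes at least $L\omega$ species, and
\begin{equation}\label{eq:hardlow}
 \kappa_Z-1\ge TL\omega.
\end{equation}

\smallskip
\emph{Conclusion.} Since $\kappa_Z>T$, we have $\kappa=\kappa_Z$. By Theorem~\ref{th:uni}, \eqref{eq:hardup} and \eqref{eq:hardlow}, the least degree lies between $TL\omega$ and $2TL\omega$. An algorithm as in the statement would thus approximate $\omega$ within a factor $2\cdot2^{(\log d)^{1-\eta}}$. As $d$ is polynomial in the size $s$ of $\Phi$, this factor is at most $2^{(\log s)^{1-\eta/2}}$ for large $s$. Theorem~\ref{th:ds} completes the proof.
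\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Unimolecular networks}

Suppose that every species degrades and that the other first-order reactions are catalytic, of the form $X_i\to X_i+X_k$, with an acyclic graph. Such networks satisfy the sign-ergodicity condition of \cite[Section 6.1]{BK20}. A nonnegative vector $v$ belongs to $\cK(W)$ exactly when $v_k=0$ for every species $k$ that has a catalyst outside $W$. A species is therefore removable exactly when all its catalysts have been removed. By Theorem~\ref{th:uni}, the least degree is the largest number of proper ancestors of a species. All values from $0$ to $d-1$ occur. The value $d-1$ is reached by a cascade, and also by the network of depth one in which $d-1$ species catalyze the last.

Suppose next that the first-order reactions are degradations and reversible conversions $X_i\rightleftarrows X_k$, and that each connected component contains a degrading species. As in the proof of Theorem~\ref{th:hard}, a species is removable exactly when it degrades or has a removed neighbor. The least degree is thus the largest graph distance from a species to the set of degrading species. A reversible ring in which only $X_d$ degrades needs degree $\lfloor d/2\rfloor$.

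By contrast, the irreversible ring $X_1\to\cdots\to X_d\to X_1$ with $X_d\to\emptyset$ has least degree $1$ for every $d\ge2$. Only $X_d$ can be removed first, but any $X_i$ can be removed second, using the vector $e_1+\cdots+e_i$.

\subsection{A bimolecular network for which squares lower the degree}\label{sec:sos}

Let $m\ge2$. Take species $J,P_1,N_1,P_2,N_2$ and two disjoint groups $\Gamma_1,\Gamma_2$ of $m$ catalysts each. Every species has an inflow. The other reactions are
\[
 2J\longrightarrow J+P_1+N_1+2P_2+N_2,\qquad J\xrightarrow{\ a\ }2P_1+3P_2,\qquad J\xrightarrow{\ b\ }2N_1+3N_2
\]
and, for $h\in\{1,2\}$ and $C\in\Gamma_h$,
\[
 C\xrightarrow{\ k_C\ }C+P_h+N_h,\qquad C\xrightarrow{\ \gamma_C\ }\emptyset,\qquad P_h\longrightarrow\emptyset,\qquad N_h\longrightarrow\emptyset.
\]
All rates are independent. Write $p_h,n_h$ for the entries of $v$ at $P_h,N_h$, and put $z_h=p_h-n_h$. The constraint $v^TS_b=0$ reads $v_J=p_1+n_1+2p_2+n_2$. The two first-order reactions of $J$ then have increments $z_1+z_2$ and $-z_1-2z_2$.

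Let $J\notin W$ and $v\in\cK(W)$. If some catalyst of $\Gamma_h$ lies outside $W$, then $p_h=n_h=0$, so $z_h=0$. The two increments can then both be nonpositive only if both vanish. Hence $J$ can be removed only after all $2m$ catalysts, and $\kappa-1\ge2m$.

Now put $M_h=\prod_{C\in\Gamma_h}\gamma_C$ and choose
\[
 p_1=bM_1,\quad n_1=aM_1,\quad p_2=2bM_2,\quad n_2=aM_2,\quad v_C=\frac{2k_C(p_h+n_h)}{\gamma_C}\quad(C\in\Gamma_h),
\]
with $v_J$ given by the constraint. These are polynomials of degree $m+1$, positive on $\cP^\infty$. The margins at $P_h$ and $N_h$ are positive, the margin at $C\in\Gamma_h$ is $k_C(p_h+n_h)$, and the margin at $J$ is
\[
 -(a-b)z_1-(a-2b)z_2=(a-b)^2M_1+(a-2b)^2M_2.
\]
This is positive because the two squares cannot vanish together when $b>0$. The network therefore has a certificate of degree $m+1<2m\le\kappa-1$. A single second-order reaction is enough to make the formula of Theorem~\ref{th:uni} fail for unrestricted certificates.

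\end{document}
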